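# The Critical Curvature Growth for Adaptive Decentralized Optimization with Local Min-Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive decentralized optimization when agents coordinate their stepsizes only through a minimum over their neighbors. For locally smooth losses, the line-search-free method ADOLF-local is known to converge provided that its iterates stay bounded. We ask how fast the curvature of the losses may grow before this proviso fails. The answer is set by the diameter $d_{\mathcal G}$ of the network. Suppose that the losses are strongly convex, with curvature $O(\|x\|^p)$. Under the scale-invariant tuning, convergence is guaranteed if and only if $p\le 1/(d_{\mathcal G}-1)$. This holds on every graph and for all admissible gossip weights. For globally $L$-smooth losses, the worst-case overshoot is of order $L^{d_{\mathcal G}-1}$. Under the tuning meant for merely convex losses, in contrast, the iterates are always bounded. Finally, we give a scale-invariant, neighbor-only variant that converges linearly for all locally smooth, strongly convex losses.

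## I. Introduction

Consider $m\ge2$ agents, placed on a connected undirected graph $\mathcal G$ of diameter $d_{\mathcal G}$, that solve

$$\min_{x\in\mathbb R^d}\ \frac1m\sum_{i=1}^m f_i(x).\tag{P}$$

The loss $f_i$ is private to agent $i$. It is convex, and its gradient is only *locally* Lipschitz.

No stepsize is safe everywhere for such losses, so the agents must adjust their stepsizes to the curvature they meet. They can coordinate these adjustments **globally** or **locally**. Global coordination aggregates a scalar over the whole network at each iteration. Under local coordination, each agent adopts the smallest stepsize proposed in its neighborhood. A reduction then travels one hop per iteration, and the agents disagree in the meantime.

If the iterates are bounded, there are finitely many reductions and the disagreement is temporary. However, the disagreement may itself push the iterates into a region of larger curvature, and so cause the next reduction. This leads to our question: *how fast may the curvature grow before the min-consensus can no longer keep up?*

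### A. Literature review

In **centralized** optimization, Malitsky and Mishchenko [2] showed that stepsizes built from successive gradients suffice under local smoothness. Their Lyapunov function, which includes the last displacement and the last optimality gap, yields boundedness of the iterates. Primal-dual extensions appear in [3], [4]. Decentralized line-search-free methods with **global** scalar aggregation include ADOLF, by Chen, Kuruzov and Scutari [1], and the recent method of Soe [5].

Backtracking methods with **local** min-consensus were developed in [6]–[9]. The finite-time consensus lemma of [9] assumes that the stepsizes stay away from zero, and justifies this by global smoothness or by bounded iterates. The work closest to ours is [1], which also proposes the line-search-free method ADOLF-local. Its sublinear and linear rates [1, Thms. 3 and 4] both assume bounded iterates. It is remarked there, without proof, that global smoothness implies this assumption.

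Persistently inconsistent adaptive stepsizes are known to cause steady-state errors in distributed minimax problems [10]. Hop-by-hop amplification of a disturbance is familiar in control as string instability [11]. We know of no earlier result that decides when a local min-consensus keeps the iterates bounded beyond global smoothness.

### B. Main contributions

*1. A sharp threshold.* Under the scale-invariant tuning, ADOLF-local converges linearly if the losses are strongly convex and their curvature is $O(\|x\|^{1/(d_{\mathcal G}-1)})$. On every non-complete graph, no larger exponent suffices (Theorem 2). On the 20-agent line graph simulated in [1], the critical exponent is $1/18$. Divergence also occurs for three agents sharing the loss $\cosh x$ (Proposition 1).

*2. The mechanism.* A reduction of the stepsize by a factor $\rho$ can amplify the iterates by order $\rho^{d_{\mathcal G}-1}$, and this exponent is exact (Corollary 1). The upper bound rests on an agent-wise form of the Lyapunov analysis of [1]–[3] that tolerates arbitrary stepsize mismatch.

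*3. Unconditional guarantees.* With a common, bounded dual parameter, the boundedness assumption can be dropped altogether (Theorem 1). The same holds for the scale-invariant tuning once links are switched off while their endpoints disagree (Theorem 3).

## II. Algorithm and Convergence Analysis

The following assumptions are in force throughout.

**Assumption 1 (Losses).** Each $f_i$ is $\mu$-strongly convex, with $\mu\ge0$, and has a locally Lipschitz gradient. Problem (P) has a solution $x^\star$.

**Assumption 2 (Gossip matrix).** $W=(w_{ij})=(1-c)I+c\widetilde W$, with $c\in(0,1/2)$. The matrix $\widetilde W$ is symmetric and doubly stochastic, and it is positive exactly on the diagonal and on the edges of $\mathcal G$.

We say that the losses have **curvature growth** $p\ge0$ if, for some $C$, every $\nabla f_i$ is $C(1+r)^p$-Lipschitz on $\{\|x\|\le r\}$ for all $r>0$. Global smoothness is the case $p=0$, and $\|x\|^{2+p}$ has curvature growth $p$.

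Bold capitals stack the agents' vectors as rows, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. We set $F(\mathbf X)=\sum_if_i(x_i)$ and $\mathbf X^\star=\mathbf 1(x^\star)^\top$. The neighborhood $\mathcal N_i$ includes $i$.

### A. Revisiting ADOLF-local

**Algorithm 1: ADOLF-local [1, Alg. 2].**

**Data:** $\mathbf X^{-1},\mathbf X^0$; $\mathbf D^0=0$; $\alpha_i^0>0$, $\gamma_i^0=1$; $c_1,c_2\in(0,1]$; $\eta\in(0,1)$. Iteration $k=0$ performs only (S.3). Each iteration $k\ge1$ performs all three steps.

**(S.1) Proposal.** Agent $i$ computes $L_i^k=\|\nabla f_i(x_i^k)-\nabla f_i(x_i^{k-1})\|/\|x_i^k-x_i^{k-1}\|$, with $0/0=0$, and a candidate $\hat\alpha_i^k$. It proposes

$$\tilde\alpha_i^k=\begin{cases}\min\{\eta\alpha_i^{k-1},\hat\alpha_i^k\},&\text{if }\hat\alpha_i^k\le\pi^k(\alpha_i^{k-1}),\\ \min\big\{\pi^k(\alpha_i^{k-1}),\sqrt{1+c_2\gamma_i^{k-1}}\,\alpha_i^{k-1}\big\},&\text{otherwise.}\end{cases}$$

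We call the first case a *reduction*.

**(S.2) Min-consensus.** Set $\alpha_i^k=\min_{j\in\mathcal N_i}\tilde\alpha_j^k$ and $\gamma_i^k=\tilde\alpha_i^k/\alpha_i^{k-1}$.

**(S.3) Update.** With $\Lambda^k=\mathrm{diag}(\alpha_i^k)$ and $\bar x_i^k=x_i^k+\gamma_i^k(x_i^k-x_i^{k-1})$, set

$$\mathbf D^{k+1}=\mathbf D^k+(I-W)\Sigma^k\Lambda^k\bar{\mathbf X}^k,\tag{1a}$$

$$\mathbf X^{k+1}=\mathbf X^k-\Lambda^k\big(\nabla F(\mathbf X^k)+\mathbf D^{k+1}\big).\tag{1b}$$

We specify $\Sigma^k$, $\hat\alpha_i^k$ and $\pi^k$ in two ways. In both, $\{\delta^k\}$ is nonnegative and summable.

**Tuning A (bounded).** Take $\Sigma^k=\sigma^kI$, with $\{\sigma^k\}$ positive, nondecreasing and bounded, and

$$\hat\alpha_i^k=\Big(\sqrt{(L_i^k)^2+2\sigma^k/c_1}+L_i^k\Big)^{-1},\qquad a\le\pi^k(a)\le a+\delta^k.$$

**Tuning B (scale-invariant).** With $\sigma\in(0,c_1/2)$, $c_0:=1/2-\sigma/c_1$ and $q_k:=1+\delta^k$, take

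$$\Sigma^k=\sigma(\Lambda^k)^{-2},\qquad\hat\alpha_i^k=c_0/L_i^k\in(0,\infty],\qquad\pi^k(a)=q_ka.$$

We write $P_k=\prod_{t=1}^kq_t$ and $P=\lim_kP_k<\infty$.

Tuning A is that of [1, Thm. 3], with a dual parameter common to all agents. Tuning B is that of [1, Thm. 4], with the candidate in the explicit form of [1, Rem. 1] and a multiplicative growth policy. This policy satisfies the additive growth bound of [1] on the range of stepsizes that can occur. It leaves $\{\mathbf X^k\}$ unchanged when the losses are multiplied, and the initial stepsizes divided, by the same constant.

To see what can go wrong under Tuning B, let $d=1$. Put $a_{ij}=\sigma w_{ij}$ and $\ell_i=\sum_{j\ne i}a_{ij}<\sigma/2$. Eliminating $\mathbf D$ from (1) gives, for $k\ge1$,

$$x_i^{k+1}=x_i^k+\beta_i^k(x_i^k-x_i^{k-1})-\ell_i\bar x_i^k+\sum_{j\ne i}a_{ij}\frac{\alpha_i^k}{\alpha_j^k}\bar x_j^k,\qquad\beta_i^k:=\frac{\alpha_i^k}{\alpha_i^{k-1}}-\alpha_i^kL_i^k.\tag{2}$$

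If a reduction by a factor $\rho$ has reached $j$ but not $i$, then agent $i$ receives the value of $j$ magnified by $\rho$. One iteration later, the reduction reaches $i$, and the magnified value is magnified again on the next link. The disturbance and the reduction travel at the same speed, so this can happen $d_{\mathcal G}-1$ times.

### B. Agent-wise Lyapunov analysis

Define

$$\mathbf E^k=\mathbf X^k-\mathbf X^\star,\quad\bar{\mathbf E}^k=\bar{\mathbf X}^k-\mathbf X^\star,\quad\boldsymbol\Delta^k=\mathbf X^k-\mathbf X^{k-1},\quad\mathbf Z^k=\mathbf D^k+\nabla F(\mathbf X^\star).$$

The Lagrangian gap used in [1] is the sum of the nonnegative terms $h_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle$. We can therefore give each agent its own energy:

$$u_i^k=\|e_i^k\|^2+\tfrac12\|\Delta_i^k\|^2+2(1+\gamma_i^{k-1})\alpha_i^{k-1}h_i(x_i^{k-1}),\qquad U_k=\sum_iu_i^k.$$

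The next estimate allows any dual update, and a stepsize arbitrarily smaller than the agent's own proposal. We omit the index $i$.

**Lemma 1.** Let (1b) hold at iterations $k-1$ and $k$. Suppose that, for some $s\in(0,1/2]$ and $\theta\ge1$,

$$\alpha^k\le\tilde\alpha^k=\gamma^k\alpha^{k-1},\qquad\tilde\alpha^kL^k\le\tfrac12-s,\qquad(\gamma^k)^2\le\theta(1+\gamma^{k-1}).$$

Then

$$\begin{aligned}u^{k+1}\le{}&\theta u^k-\mu\alpha^k\|e^k\|^2-s\|\Delta^k\|^2-2\alpha^k\langle z^{k+1},\bar e^k\rangle\\&+\frac{(\alpha^k)^2}{s}\|z^{k+1}-z^k\|^2-2\gamma^k(\tilde\alpha^k-\alpha^k)\langle z^k,\Delta^k\rangle.\end{aligned}\tag{3}$$

*Proof.* See Appendix A. ∎

Algorithm 1 always satisfies $\alpha_i^k\le\tilde\alpha_i^k\le\min\{\hat\alpha_i^k,\pi^k(\alpha_i^{k-1})\}$ and $(\gamma_i^k)^2\le1+\gamma_i^{k-1}$. Hence $\theta=1$ is admissible, and $\gamma_i^k<2$.

The columns of $\mathbf Z^k$ sum to zero. On such matrices we use the norm $\|\mathbf Z\|_\dagger^2=\langle\mathbf Z,(I-W)^\dagger\mathbf Z\rangle$, which satisfies $\|\mathbf Z\|^2\le2c\|\mathbf Z\|_\dagger^2$. By (1a),

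$$\|\mathbf Z^{k+1}\|_\dagger^2=\|\mathbf Z^k\|_\dagger^2-\|\mathbf Z^{k+1}-\mathbf Z^k\|_\dagger^2+2\langle\mathbf Z^{k+1},\Sigma^k\Lambda^k\bar{\mathbf X}^k\rangle.\tag{4}$$

Let $\overline\alpha^k$ and $\underline\alpha^k$ be the largest and smallest stepsizes at iteration $k$, and let $\chi_k=\overline\alpha^k/\underline\alpha^k$. For Tuning B, we use the Lyapunov function

$$S_k^2=U_k+\frac{(\overline\alpha^{k-1})^2}{\sigma}\|\mathbf Z^k\|_\dagger^2.$$

**Lemma 2.** Under Tuning B, let $\lambda=1-(1-2c)/184$ and $\psi_k=1+\lambda(\chi_k-1)$. For all $k\ge1$,

$$S_{k+1}^2\le q_k^4\psi_k^2S_k^2-\mu\underline\alpha^k\|\mathbf E^k\|^2+2(\chi_k-1)\|\mathbf X^\star\|S_{k+1}.\tag{5}$$

Consequently, with $R:=S_1+3\|\mathbf X^\star\|$,

$$\|\mathbf E^{k+1}\|\le P^2R\prod_{t=1}^k\psi_t.\tag{6}$$

*Proof.* See Appendix A. ∎

Notice that $\psi_k\le\chi_k$. The strict inequality $\lambda<1$ will settle the critical case $p=1/(d_{\mathcal G}-1)$. The diameter enters through the next lemma.

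**Lemma 3.** Under Tuning B, set $M_k=P_k/\underline\alpha^k$ for $k\ge1$, and $M_k=1/\overline\alpha^0$ for $k\le0$. Then $\{M_k\}$ is nondecreasing and, for $k\ge1$,

$$\overline\alpha^k\le\frac{P_k}{M_{k-d_{\mathcal G}+1}},\qquad\chi_k\le\frac{M_k}{M_{k-d_{\mathcal G}+1}},\qquad\prod_{t=1}^k\chi_t\le(\overline\alpha^0M_k)^{d_{\mathcal G}-1}.\tag{7}$$

*Proof.* See Appendix A. ∎

### C. Convergence guarantees

*1) Tuning A: no restriction on the curvature.*

**Theorem 1 (unconditional convergence).** Under Tuning A, for every initialization, $\{(\mathbf X^k,\mathbf D^k)\}$ converges to $(\mathbf X^\star,-\nabla F(\mathbf X^\star))$ for some solution $x^\star$ of (P).

*Proof.* See Appendix B. ∎

Under this tuning, the boundedness hypothesis of [1, Thm. 3] is therefore always satisfied.

*2) Tuning B: the critical exponent.*

**Theorem 2 (sharp threshold).** Consider Algorithm 1 under Tuning B.

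**(a)** *Convergence:* Let $\mu>0$. Suppose that $d_{\mathcal G}=1$, or that the losses have curvature growth $p\le1/(d_{\mathcal G}-1)$. Then, for every initialization, $(\mathbf X^k,\mathbf D^k)\to(\mathbf X^\star,-\nabla F(\mathbf X^\star))$ R-linearly.

**(b)** *Divergence:* Let $d_{\mathcal G}\ge2$ and $\delta^k\equiv0$. Fix any admissible $W,\sigma,c_1,c_2,\eta$ and any common initial stepsize. There are strongly convex losses on $\mathbb R$ and an initialization $\mathbf X^{-1}=\mathbf X^0$ for which $\{\mathbf X^k\}$ is unbounded. These losses have curvature growth $p$ for every $p>1/(d_{\mathcal G}-1)$. They are all minimized at $0$, and all but one are quadratic.

*Proof.* See Appendices C and D. ∎

Part (a) removes the boundedness hypothesis of [1, Thm. 4] up to and including the critical exponent. Part (b) shows that it cannot be removed beyond that exponent. The threshold depends neither on the spectral gap nor on $\sigma$, so no smaller dual parameter or initial stepsize improves it.

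The same amplification affects globally smooth problems.

**Corollary 1 (overshoot).** Under Tuning B, let the losses be globally $L$-smooth and let $\Lambda^0=\alpha^0I$. Then

$$\sup_{k\ge1}\|\mathbf X^k-\mathbf X^\star\|\le CR\max\{1,\alpha^0L\}^{d_{\mathcal G}-1},$$

where $C$ depends only on $d_{\mathcal G},\eta,c_0,P$. In the setting of Theorem 2(b), there is a family of instances with $R$ fixed and $L\to\infty$ on which the left side is $\Omega(L^{d_{\mathcal G}-1})$.

*Proof.* See Appendix D. ∎

## III. Beyond the Critical Exponent

The threshold is caused by links whose endpoints use different stepsizes. We now switch such links off. This requires storing one dual vector per link, $y_{ij}=-y_{ji}$. Each iteration still uses one gradient, one vector exchange and one scalar exchange per agent, and the method remains scale-invariant.

**Algorithm 2: ADOLF-local with link resets.**

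**Data:** as in Tuning B, with $\Lambda^0=\alpha^0I$ and $y_{ij}^0=0$. Iteration $k=0$ performs only (S.3).

**(S.1) Proposal.** Agent $i$ proposes $\eta^nq_k\alpha_i^{k-1}$, where $n\ge0$ is the least integer that makes this value at most $c_0/L_i^k$.

**(S.2) Min-consensus.** Let $\alpha_i^k$ be the smallest proposal in $\mathcal N_i$, and set $\gamma_i^k=\alpha_i^k/\alpha_i^{k-1}$.

**(S.3) Update.** On each edge, set

$$y_{ij}^{k+1}=\begin{cases}y_{ij}^k+\dfrac{\sigma w_{ij}}{\alpha_i^k}(\bar x_i^k-\bar x_j^k),&\text{if }\alpha_i^k=\alpha_j^k,\\0,&\text{otherwise.}\end{cases}$$

Then apply (1b) with $d_i^{k+1}=\sum_jy_{ij}^{k+1}$.

Agent $i$ attaches $\alpha_i^k$ to the message carrying $\bar x_i^k$. All stepsizes have the form $\alpha^0P_k\eta^n$, so the equality test compares two integers.

**Theorem 3 (arbitrary curvature growth).** The iterates of Algorithm 2 satisfy

$$\sup_{k\ge1}\|\mathbf X^k-\mathbf X^\star\|\le PS_1+\frac{3P^2(d_{\mathcal G}-1)\alpha^0}{(1-\eta)\sqrt\sigma}\|\nabla F(\mathbf X^\star)\|_\dagger.\tag{8}$$

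Links are reset only finitely often. If $\mu>0$, then $\mathbf X^k\to\mathbf X^\star$ R-linearly.

*Proof.* See Appendix E. ∎

The bound (8) does not involve the curvature met along the trajectory. The factor $(\alpha^0L)^{d_{\mathcal G}-1}$ of Corollary 1 has been replaced by an additive term.

## IV. An Explicit Example

The losses in Theorem 2(b) are tailored to the trajectory. Divergence also occurs for $\cosh x$, which is a Poisson regression loss with features $\pm1$ and equal counts.

**Proposition 1.** Let $\mathcal G$ be the path $1$–$2$–$3$, and let $f_1=f_2=f_3=\cosh$. Run Algorithm 1 with $\Sigma^k$ and $\hat\alpha_i^k$ as in Tuning B, any common $\alpha^0$, and *any* policy with $\pi^k(a)\ge a$. If $\mathbf X^{-1}=\mathbf X^0=(t,0,0)^\top$ and $t$ is large enough, then $\|\mathbf X^k\|\to\infty$.

*Proof.* See Appendix E. ∎

This covers the additive policy used in the experiments of [1]. For additive policies combined with $\Sigma^k=\sigma(\Lambda^k)^{-2}$, we do not determine the exact threshold: Theorem 2(a) is proved for multiplicative ones.

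## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Write $\alpha,\tilde\alpha,\gamma,\Delta$ for the values at iteration $k$. Set

$$g^k=\nabla h(x^k),\quad b=-\tilde\alpha(g^k+z^k),\quad v=\alpha(z^{k+1}-z^k),\quad t=\alpha/\tilde\alpha\in(0,1].$$

By (1b), $\Delta^{k+1}=tb-v$ and $b-\gamma\Delta=-\tilde\alpha(g^k-g^{k-1})$. In particular, $\|b-\gamma\Delta\|\le(\frac12-s)\|\Delta\|$.

Since $\langle g^k,e^k\rangle\ge h(x^k)+\frac\mu2\|e^k\|^2$,

$$\|e^{k+1}\|^2+2\alpha h(x^k)\le(1-\mu\alpha)\|e^k\|^2-2\alpha\langle z^{k+1},e^k\rangle+\|tb-v\|^2.$$

Convexity gives $h(x^k)-h(x^{k-1})\le\langle g^k,\Delta\rangle$. Substituting for $\tilde\alpha g^k$, we get

$$2\gamma\tilde\alpha\big(h(x^k)-h(x^{k-1})\big)\le-2\gamma\big\langle b-v+\alpha z^{k+1}+(\tilde\alpha-\alpha)z^k,\Delta\big\rangle.$$

Add the two inequalities, and use $\gamma\alpha\le\gamma\tilde\alpha\le\theta(1+\gamma^{k-1})\alpha^{k-1}$. Then (3) follows once we show

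$$Q(t):=\tfrac32\|tb-v\|^2-2\gamma\langle b-v,\Delta\rangle\le(\tfrac12-s)\|\Delta\|^2+\tfrac1s\|v\|^2.\tag{9}$$

For fixed $b,v,\Delta$, the function $Q$ is convex, so it suffices to check $t=1$ and $t=0$.

For $t=1$, let $w=\gamma\Delta-b+v$. Then

$$Q(1)=-\tfrac12\|b-v\|^2-2\langle b-v,w\rangle\le2\|w\|^2\le2\big((\tfrac12-s)\|\Delta\|+\|v\|\big)^2,$$

and the Cauchy–Schwarz inequality gives (9).

For $t=0$, use $\frac1s-\frac32\ge\frac1{4s}$ and $\langle b,\Delta\rangle\ge(\gamma-\frac12+s)\|\Delta\|^2$. Maximizing over $v$,

$$Q(0)-\tfrac1s\|v\|^2\le(1-2s)(\gamma-2\gamma^2)\|\Delta\|^2\le(\tfrac12-s)\|\Delta\|^2.\qquad∎$$

*Proof of Lemma 2.* We omit the index $k$ on the stepsizes and on $q,\chi,\psi,\Lambda$. Let $\varepsilon=(1-2c)/23$, and introduce the weights

$$\omega_i=(1-\varepsilon)(\overline\alpha/\alpha_i)^2+\varepsilon,\qquad\Omega=\chi^2-\varepsilon(\chi^2-1).$$

Since $\varepsilon\le1/2$, we have $\overline\alpha/\alpha_i\le\omega_i\le\min\{(\overline\alpha/\alpha_i)^2,\Omega\}$. Put

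$$\zeta=\frac{\overline\alpha^{k-1}}{\sqrt\sigma}\|\mathbf Z^k\|_\dagger,\qquad\zeta'=\frac{\overline\alpha}{\sqrt\sigma}\|\mathbf Z^{k+1}\|_\dagger,\qquad y=\frac{\overline\alpha}{\sqrt\sigma}\|\mathbf Z^{k+1}-\mathbf Z^k\|_\dagger.$$

Then $S_k^2=U_k+\zeta^2$ and $\zeta'\le\min\{S_{k+1},q\zeta+y\}$.

Apply Lemma 1 with $s=\sigma$, which is allowed because $c_0\le\frac12-\sigma$. Let $A=q\overline\alpha^{k-1}$, so that $A\ge\tilde\alpha_i$ for all $i$. By Young's inequality and $\gamma_i\le q$, the last term of (3) together with $-s\|\Delta_i^k\|^2$ is at most $q^2(A-\alpha_i)^2\|z_i^k\|^2/\sigma$. Moreover,

$$\omega_i(A-\alpha_i)^2=\omega_iA^2-\omega_i\alpha_i(2A-\alpha_i)\le\Omega A^2-\overline\alpha^2.$$

Summing (3) with weights $\omega_i$ and adding $\overline\alpha^2/\sigma$ times (4), we obtain

$$S_{k+1}^2\le q^4\Omega S_k^2-\mu\underline\alpha\|\mathbf E^k\|^2-(1-2c)y^2+\mathcal T,\tag{10}$$

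where $\mathcal T=2\langle\mathbf Z^{k+1},\overline\alpha^2\Lambda^{-1}\bar{\mathbf X}^k-\mathrm{diag}(\omega)\Lambda\bar{\mathbf E}^k\rangle$.

Let $\nu=1-1/\chi$ and $J=\overline\alpha\underline\alpha\Lambda^{-1}-\Lambda$. The entries of $J$ are at most $\nu\overline\alpha$ in modulus. Since $\langle\mathbf Z^{k+1},\mathbf X^\star\rangle=0$,

$$\mathcal T=\underbrace{2\varepsilon\nu\overline\alpha^2\langle\mathbf Z^{k+1},\Lambda^{-1}\bar{\mathbf X}^k\rangle}_{\text{I}}+\underbrace{2\varepsilon\langle\mathbf Z^{k+1},J\bar{\mathbf E}^k\rangle}_{\text{II}}+\underbrace{2\big\langle\mathbf Z^{k+1},(\varepsilon J+\mathrm{diag}(\omega)\Lambda-\overline\alpha I)\mathbf X^\star\big\rangle}_{\text{III}}.$$

By (1a), term I is at most $2\varepsilon\nu\zeta'y$. Since $\|\bar{\mathbf E}^k\|\le q\sqrt{3U_k}$ and $\sqrt{3\sigma}<5/4$, term II is at most $\frac52\varepsilon\nu q\zeta'\sqrt{U_k}$. Hence

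$$\text{I}+\text{II}\le\varepsilon\nu\big(\tfrac54q^2S_k^2+\tfrac92qS_ky+2y^2\big)\le\varepsilon\nu\big(\tfrac32q^2S_k^2+23y^2\big).$$

Since $\overline\alpha\le\omega_i\alpha_i\le\chi\overline\alpha$ and $(1+\varepsilon)\sqrt\sigma\le1$, term III is at most $2(\chi-1)\|\mathbf X^\star\|S_{k+1}$.

Insert these bounds in (10), and use $\nu\le\min\{1,(\chi^2-1)/2\}$. The coefficient of $y^2$ is nonpositive. The coefficient of $S_k^2$ is at most

$$q^4\big(\chi^2-\tfrac\varepsilon4(\chi^2-1)\big)\le q^4\big(\chi-\tfrac\varepsilon8(\chi-1)\big)^2=q^4\psi^2.$$

This proves (5).

It follows that $S_{k+1}\le q^2\psi S_k+2(\chi-1)\|\mathbf X^\star\|$. As $3\lambda\ge2$, this gives $S_{k+1}+3\|\mathbf X^\star\|\le q^2\psi(S_k+3\|\mathbf X^\star\|)$, and hence (6). ∎

*Proof of Lemma 3.* For $j\in\mathcal N_i$, we have $\alpha_i^k/P_k\le\alpha_j^{k-1}/P_{k-1}$. This gives the monotonicity of $M_k$, and the first bound for $k<d_{\mathcal G}$.

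At an iteration $t\ge1$, the smallest proposal equals $\underline\alpha^t$. It is adopted at once by all agents within distance one of its proposer. By induction, all agents within distance $n$ satisfy $\alpha_i^{t+n-1}/P_{t+n-1}\le1/M_t$. Taking $n=d_{\mathcal G}$ proves the first bound, and the second is a restatement of it.

In the product, the second bound telescopes to $d_{\mathcal G}-1$ factors, each at most $\overline\alpha^0M_k$. ∎

## Appendix B: Proof of Theorem 1

Here and in Appendix C, $C$ denotes positive constants independent of $k$.

Let $\epsilon_k=\max_i\tilde\alpha_i^k-\underline\alpha^k\ge0$. The propagation argument of Lemma 3 gives, for $k\ge1$,

$$\epsilon_{k+d_{\mathcal G}}\le\underline\alpha^k-\underline\alpha^{k+d_{\mathcal G}}+\sum_{t=k+1}^{k+d_{\mathcal G}}\delta^t.$$

Therefore $\sum_k\epsilon_k<\infty$.

The inequality $\tilde\alpha_i^k\le\hat\alpha_i^k$ means that $\tilde\alpha_i^kL_i^k+\sigma^k(\tilde\alpha_i^k)^2/c_1\le1/2$. So Lemma 1 applies with $s=\sigma^k(\alpha_i^k)^2$. Let $V_k=U_k+\|\mathbf Z^k\|_\dagger^2/\sigma^{k-1}$. Sum (3) over the agents and add $1/\sigma^k$ times (4). The coupling terms combine into $2\langle\mathbf Z^{k+1},(\Lambda^k-\underline\alpha^kI)\mathbf X^\star\rangle$, and we get

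$$V_{k+1}\le(1+C\epsilon_k)V_k+C\epsilon_k\sqrt{V_{k+1}}-\sigma^k(\underline\alpha^k)^2\|\boldsymbol\Delta^k\|^2-\frac{1-2c}{\sigma^k}\|\mathbf Z^{k+1}-\mathbf Z^k\|_\dagger^2.\tag{11}$$

In particular,

$$\sqrt{V_{k+1}}\le(1+C\epsilon_k)\sqrt{V_k}+C\epsilon_k,\tag{12}$$

so the iterates are bounded.

By local smoothness, the candidates $\hat\alpha_i^k$ are bounded below by some $\hat a>0$. A proposal is smaller than $\alpha_i^{k-1}$ only at a reduction, and then it is at least $\eta(\hat a-\delta^k)$. Since $\delta^k\to0$, we have $\inf_k\underline\alpha^k>0$.

Summing (11) now shows that $\boldsymbol\Delta^k\to0$ and $\mathbf D^{k+1}-\mathbf D^k\to0$. By (1) and $\epsilon_k\to0$, it follows that $(I-W)\mathbf X^k\to0$ and $\nabla F(\mathbf X^k)+\mathbf D^k\to0$. The columns of $\mathbf D^k$ sum to zero, so every cluster point of $\{\mathbf X^k\}$ is a consensual solution of (P). Choose one as $\mathbf X^\star$. Then $V_k\to0$ along a subsequence, and (12) gives $V_k\to0$. ∎

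## Appendix C: Proof of Theorem 2(a)

*Boundedness.* At a reduction, $\alpha_i^{k-1}\ge\hat\alpha_i^k/P$, so $\tilde\alpha_i^k\ge\eta c_0/(PL_i^k)$. Otherwise $\tilde\alpha_i^k\ge\alpha_i^{k-1}$. Hence

$$M_k\le P\max\Big\{\frac1{\underline\alpha^0},\ \frac{P}{\eta c_0}\max_{i,\,1\le t\le k}L_i^t\Big\}.\tag{13}$$

If $d_{\mathcal G}=1$, then $\chi_k=1$ for all $k\ge1$, and (6) gives boundedness.

Let $d_{\mathcal G}\ge2$. By (6) and (7), $\|\mathbf X^t\|\le CM_k^{d_{\mathcal G}-1}$ for $0\le t\le k+1$. The growth condition and (13) yield

$$M_{k+1}\le CM_k^{p(d_{\mathcal G}-1)}\le CM_k.$$

By (7), the ratios $\chi_k$ are then bounded by some $\bar\chi>1$.

Define $\beta$ by $\bar\chi^\beta=1+\lambda(\bar\chi-1)$. Since $0<\lambda<1$, we have $\beta\in(0,1)$. Concavity of $\chi\mapsto\chi^\beta$ gives $\psi_k\le\chi_k^\beta$. Repeating the preceding estimate with this improvement, we find

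$$M_k\le M_{k+1}\le CM_k^\beta.$$

Thus $\{M_k\}$ is bounded, and so is $\{\mathbf X^k\}$.

*Stepsize consensus.* Each sequence $\{\alpha_i^k/P_k\}$ is nonincreasing and bounded away from zero. It is multiplied by at most $\eta$ at each reduction of agent $i$. So there are finitely many reductions.

After the last one, $\gamma_i^k\ge1$. Since $q_k\to1$, eventually $\tilde\alpha_i^k=q_k\alpha_i^{k-1}$. The values $\alpha_i^k/P_k$ then follow a plain min-consensus, so $\chi_k=1$ for all large $k$.

*Linear rate.* Let $T_k=S_k^2/P_{k-1}^4$. For large $k$, (5) gives $T_{k+1}\le T_k-\|\mathbf E^k\|^2/C$. By (1b),

$$\mathbf Z^{k+1}=-\boldsymbol\Delta^{k+1}/\underline\alpha^k-\big(\nabla F(\mathbf X^k)-\nabla F(\mathbf X^\star)\big).$$

Local smoothness therefore gives $T_{k+1}\le C(\|\mathbf E^k\|^2+\|\mathbf E^{k+1}\|^2)$. Combining these estimates,

$$T_{k+2}\le T_k-T_{k+1}/C\le T_k-T_{k+2}/C.$$

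Hence $T_k\to0$ geometrically. ∎

## Appendix D: Proofs of Theorem 2(b) and Corollary 1

Write $N=d_{\mathcal G}\ge2$, and let agent $o$ be an endpoint of a diameter. Let $\mathcal V_n$ be the set of agents at distance $n$ from $o$, which we call layer $n$. Let $\mathcal Q$ be the set of agents lying on a shortest path from $o$ to $\mathcal V_N$.

By scale invariance, we may assume $\alpha^0<c_0$. Take $f_i(x)=x^2/2$ for $i\ne o$. These agents never make a reduction. We start with the same loss at $o$ and modify it in stages. In each stage, a reduction at $o$ sends a wave to $\mathcal V_N$, and the echo of that wave triggers the next stage.

Given $r>0$ and $K\ge1$, call the run **$(r,K)$-ready** at time $T\ge1$ if the following hold, where $\xi=x_o^T$ and $v_j=2x_j^T-x_j^{T-1}$.

- **(R1)** $\Lambda^{T-1}=\alpha I$ with $\alpha<c_0$, and $f_o'$ is continuous and piecewise linear, with slopes in $[1,2c_0/\alpha]$.
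- **(R2)** $\xi\ge r$; $|x_o^t|\le\xi/10$ for $0\le t<T$; and $\|\mathbf X^{T-1}\|_\infty,\|\mathbf X^T\|_\infty\le Kr$.
- **(R3)** $v_j\ge r$ on $\mathcal V_1\cap\mathcal Q$; $v_j\ge-\varepsilon_0r$ on $\mathcal V_1$; and $\sum_{j\in\mathcal V_1}a_{oj}v_j\ge0.9\,\xi$.

**Lemma 4 (one stage).** There are constants $\varepsilon_0,\vartheta>0$ and $C_0\ge\max\{20,1/\eta\}$, depending only on $W,\sigma,\eta$, with the following property. Let the run be $(r,K)$-ready at time $T$, and let $\rho\ge C_0K$. One can increase the slope of $f_o'$ on $[\xi/10,\xi]$, keeping $f_o'$ unchanged to the left of this interval, so that the run is $(\vartheta\rho^{N-1}r,\,C_0K)$-ready at time $T+2N-1$, with stepsize $\alpha/\rho$.

*Proof.* By (R2), such a modification does not affect the iterates up to time $T$. Shift time so that $T=0$. Constants in $O(\cdot)$ depend only on $W$ and $\sigma$. The constant $C_0$ is chosen last, sufficiently large.

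*Step 1: The reduction.* Let $H=c_0\rho/\alpha$. The old slopes are at most $2H/\rho$, and $0.9\xi\le\xi-x_o^{-1}\le1.1\xi$. So we can obtain $L_o^0=H$ by adding a constant slope of at most $11H/9$ on $[\xi/10,\xi]$. All slopes are then at most $2H$, and $\tilde\alpha_o^0=\alpha/\rho$.

For now, suppress any further reductions at times $1,\dots,2N-2$. Step 4 shows that none is called for. At time $t\in\{0,\dots,2N-2\}$, the layers $n\le t+1$ then use the stepsize $\alpha/\rho$, and the others use $\alpha$. All $\gamma_i^t$ equal $1$, except $\gamma_o^0=1/\rho$, and $|\beta_i^t|\le2$. The only ratios in (2) that exceed one are equal to $\rho$. They occur for $i\in\mathcal V_{t+2}$ and $j\in\mathcal V_{t+1}$.

*Step 2: Orders of magnitude.* Induction on $t$ in (2) gives, for $i\in\mathcal V_n$ and $-1\le t\le2N-1$,

$$x_i^t=\begin{cases}O(Kr),&t\le\max\{0,n-2\},\\O\big(Kr\rho^{\min\{\lfloor(t+n-1)/2\rfloor,\,N-1\}}\big),&\text{otherwise.}\end{cases}\tag{14}$$

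Indeed, consider the step from $t\ge0$ to $t+1$. A layer $n\le t+1$ receives terms with exponent at most $\min\{\lfloor(t+n)/2\rfloor,N-1\}$. Layer $t+2$ receives $\rho$ times terms with exponent $t$. Farther layers receive only terms of size $O(Kr)$.

*Step 3: The wave and its echoes.* For $2\le l\le N$ and $i\in\mathcal V_n$ with $n\le l$, put $\phi_i^{(l)}=x_i^{2l-1-n}$. Write $O_l$ for a quantity of size $O(Kr\rho^{l-2})$. By (2) and (14),

$$\phi_i^{(l)}=O_l+\begin{cases}\rho\sum_{j\in\mathcal V_1}a_{ij}v_j,&n=l=2,\\2\rho\sum_{j\in\mathcal V_{l-1}}a_{ij}\phi_j^{(l-1)},&n=l\ge3,\\2\sum_{j\in\mathcal V_{n+1}}a_{ij}\phi_j^{(l)},&n<l.\end{cases}\tag{15}$$

Thus $\phi_i^{(l)}=\rho^{l-1}\sum_{j\in\mathcal V_1}\kappa_{ij}^{(l)}v_j+O_l$, with coefficients $\kappa_{ij}^{(l)}\ge0$ depending only on $W$ and $\sigma$.

If $i\in\mathcal Q$, then $\kappa_{ij}^{(l)}>0$ for some $j\in\mathcal Q$: follow a shortest path from $o$ to $\mathcal V_N$ through $i$ out to layer $l$, and then back to $i$. Also, $\kappa_{ij}^{(N)}=0$ unless $j\in\mathcal Q$. By (R3), we can therefore fix $\varepsilon_0$ and $\vartheta$ small enough that, for large $C_0$,

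$$\phi_i^{(l)}\ge\vartheta\rho^{l-1}r\quad(i\in\mathcal Q),\qquad\phi_i^{(N)}\ge-|O_N|\quad(\text{all }i).\tag{16}$$

*Step 4: No further reduction occurs.* We have $\beta_o^0\ge-c_0$, $\bar x_o^0\le2\xi$ and $c_0+\sigma\le1/2$. So (2) and (R3) give

$$x_o^1\ge(1-1.1c_0-\sigma+0.9)\xi\ge1.35\,\xi.$$

By (16) and $\xi\le Kr$, the same lower bound holds for $x_o^3,x_o^5,\dots,x_o^{2N-1}$.

For $1\le t\le2N-2$, the segment between $x_o^{t-1}$ and $x_o^t$ thus has an endpoint at least $1.35\xi$. At most a fraction $0.9/1.25$ of this segment lies in $[\xi/10,\xi]$. Hence

$$L_o^t\le\frac{2H}\rho+\frac{0.9}{1.25}\cdot\frac{11H}9\le0.98H.$$

A reduction would require $L_o^t\ge H$. So the run analyzed above is the true run.

*Step 5: Readiness.* Write $\phi_i=\phi_i^{(N)}$. For $i\in\mathcal V_n$ with $n\ge1$, let $v_i'=2x_i^{2N-n}-\phi_i$. At time $2N-1-n\ge N-1$, all stepsizes are equal. By (2), (14) and (16),

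$$v_i'\ge\big(1+2\beta_i^{2N-1-n}-4\ell_i\big)\phi_i+2\sum_{j\in\mathcal V_{n+1}}a_{ij}v_j'-|O_N|.$$

For $n=N$, the sum is empty and $\beta_i^{N-1}\ge0$, so the coefficient of $\phi_i$ is at least $1-2\sigma>0$. For $n<N$, we have $\beta_i^{2N-1-n}\ge1-c_0$, so the coefficient is at least $3-2c_0-2\sigma\ge2$. Descending induction on $n$ gives $v_i'\ge-|O_N|$ on every layer, and

$$v_j'\ge2\phi_j-|O_N|\qquad(j\in\mathcal V_1).\tag{17}$$

Set $r'=\vartheta\rho^{N-1}r$ and $\xi'=x_o^{2N-1}=\phi_o$. Then $\xi'\ge r'$ by (16). Also $|O_N|/r'=O(K/(\vartheta\rho))$, which is arbitrarily small for large $C_0$.

By (15) and (17), $\sum_{j\in\mathcal V_1}a_{oj}v_j'\ge\xi'-|O_N|$. Together with (16) and (17), this proves (R3) at time $2N-1$. By (14) and the old (R2), all earlier values of $x_o$ are $O_N$, and the last two iterates are $O(Kr\rho^{N-1})$. This proves (R2). Finally, (R1) follows from Step 1. ∎

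*Proof of Theorem 2(b).* Let $\mathbf X^{-1}=\mathbf X^0$ be equal to $1$ on $\mathcal V_1\cap\mathcal Q$, to a large constant on $\mathcal V_2$, and to $0$ elsewhere. Then

$$\mathbf X^1=(1-\alpha^0)\mathbf X^0-\sigma(I-W)\mathbf X^0.$$

This gives $\xi=x_o^1=\sum_{j\in\mathcal V_1\cap\mathcal Q}a_{oj}\in(0,1)$. It also gives $v_j\ge1$ on $\mathcal V_1\cap\mathcal Q$ and $v_j\ge0$ on $\mathcal V_1$. So the run is $(r_0,K_0)$-ready at time $1$, with $r_0=\xi$ and some $K_0\ge1$.

Apply Lemma 4 repeatedly, with $\rho_n=C_0^{n+1}K_0$ at stage $n=0,1,\dots$. The values of $H$ and $r$ at stage $n$ are

$$H_n=\frac{c_0}{\alpha^0}\rho_0\cdots\rho_n,\qquad r_n=r_0\vartheta^n(\rho_0\cdots\rho_{n-1})^{N-1}.$$

Therefore

$$\log H_n\sim\tfrac12n^2\log C_0,\qquad\log r_n\sim\tfrac{N-1}2n^2\log C_0.$$

The modified intervals have disjoint interiors, and the $n$-th lies in $[r_n/10,\infty)$. In the limit they define a $1$-strongly convex, locally smooth $f_o$ with $f_o'(0)=0$. Later stages never change earlier iterates, so the run on this loss is unbounded.

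The slope of $f_o'$ is at most $2H_n=r_n^{1/(N-1)+o(1)}$ on the $n$-th interval, and it is $1$ outside the intervals. Hence $f_o$ has curvature growth $p$ for every $p>1/(N-1)$. ∎

*Proof of Corollary 1.* The upper bound follows from (6), (7) and (13). For the lower bound, use the initialization above and apply Lemma 4 once, with $\rho=\alpha^0L/(2c_0)$. The resulting losses are $L$-smooth, $R$ does not depend on $\rho$, and $x_o^{2N}\ge\vartheta r_0\rho^{N-1}$. ∎

## Appendix E: Proofs for Sections III and IV

*Proof of Theorem 3.* Let $\boldsymbol\Phi=-(I-W)^\dagger\nabla F(\mathbf X^\star)$, with rows $\varphi_i$, and put $y_{ij}^\star=w_{ij}(\varphi_i-\varphi_j)$. Then

$$z_i^k=\sum_j(y_{ij}^k-y_{ij}^\star),\qquad\sum_{\{i,j\}}\frac{\|y_{ij}^\star\|^2}{w_{ij}}=\|\nabla F(\mathbf X^\star)\|_\dagger^2,$$

where $\{i,j\}$ ranges over the edges. With $b_{ij}^k=\max\{\alpha_i^k,\alpha_j^k\}^2/(\sigma w_{ij})$, define

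$$\hat S_k^2=U_k+\sum_{\{i,j\}}b_{ij}^{k-1}\|y_{ij}^k-y_{ij}^\star\|^2.$$

We have $\hat S_1=S_1$, because $(y_{ij}^1-y_{ij}^\star)/w_{ij}$ is a difference of node potentials. Also $b_{ij}^k\le q_k^2b_{ij}^{k-1}$.

Apply Lemma 1 with $\tilde\alpha^k:=\alpha^k$, $s=\sigma$ and $\theta=q_k^2$. Since $\sum_{j\ne i}w_{ij}<1/2$, the Cauchy–Schwarz inequality gives

$$\sum_i\frac{(\alpha_i^k)^2}\sigma\|z_i^{k+1}-z_i^k\|^2\le\sum_{\{i,j\}}b_{ij}^k\|y_{ij}^{k+1}-y_{ij}^k\|^2.$$

Expanding the squares on the edges as in (4), we obtain

$$\hat S_{k+1}^2\le q_k^2\hat S_k^2+2\sum_{\{i,j\}}\big\langle y_{ij}^{k+1}-y_{ij}^\star,\ b_{ij}^k(y_{ij}^{k+1}-y_{ij}^k)-\alpha_i^k\bar e_i^k+\alpha_j^k\bar e_j^k\big\rangle.$$

Edges with $\alpha_i^k=\alpha_j^k$ contribute zero. On the other edges, $y_{ij}^{k+1}=0$. Let $\tau_k^2$ be the sum of $b_{ij}^k\|y_{ij}^\star\|^2$ over those edges. By Cauchy–Schwarz and $\sqrt\sigma\|\bar{\mathbf E}^k\|\le\frac54q_k\hat S_k$,

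$$\hat S_{k+1}^2\le q_k^2\hat S_k^2+2\tau_k\big(q_k\hat S_k+\tau_k+\sqrt\sigma\|\bar{\mathbf E}^k\|\big)\le(q_k\hat S_k+3\tau_k)^2.$$

Unequal stepsizes differ by a factor of at least $1/\eta$, so

$$\tau_k\le\frac{\overline\alpha^k-\underline\alpha^k}{(1-\eta)\sqrt\sigma}\|\nabla F(\mathbf X^\star)\|_\dagger.$$

The proof of Lemma 3 applies unchanged, and it gives

$$\sum_{k\ge1}(\overline\alpha^k-\underline\alpha^k)\le P\sum_{k\ge1}\big(M_{k-d_{\mathcal G}+1}^{-1}-M_k^{-1}\big)\le P(d_{\mathcal G}-1)\alpha^0.$$

The last three displays prove (8).

The $L_i^k$ are now bounded, so the stepsizes stay away from zero. The nonincreasing sequences $\{\alpha_i^k/P_k\}$ take values in $\{\alpha^0\eta^n\}_{n\ge0}$, so they are eventually constant. By min-consensus, their final values are equal.

For large $k$, no link is reset, and the iteration is (1) with $\Sigma^k=\sigma(\Lambda^k)^{-2}$, $\chi_k=1$ and $\gamma_i^k=q_k\le\sqrt2$. Then (5) holds, and the last part of Appendix C gives the linear rate. ∎

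*Proof of Proposition 1.* Let $a=\min\{a_{12},a_{23}\}$ and $C=2/a$, and let $B$ be a large constant. Put $z=|x_2^k|$. We show that, for each $k\ge1$, the two leaves can be labeled $i,j$ so that

$$\begin{gathered}z\ge B,\qquad r:=|x_i^k|\ge Bz,\qquad|x_2^{k-1}|\le z,\\|x_j^k|\le Cz,\qquad\|\mathbf X^{k-1}\|_\infty\le Cz,\qquad\underline\alpha^{k-1}\ge c_0e^{-Cz}.\end{gathered}\tag{18}$$

For $k=1$, we have $\mathbf X^1=((1-a_{12})t-\alpha^0\sinh t,\ a_{12}t,\ 0)^\top$. So (18) holds for large $t$.

Suppose that (18) holds at $k$. For large $B$, we have $e^{r/2}\le L_i^k\le e^r$, whereas $L_2^k,L_j^k\le e^{Cz}$. Thus $\tilde\alpha_i^k=c_0/L_i^k$ and $\tilde\alpha_2^k,\tilde\alpha_j^k\ge\eta c_0e^{-Cz}$. It follows that

$$\alpha_i^k=\alpha_2^k=c_0/L_i^k\ge c_0e^{-r},\qquad\alpha_j^k/\alpha_2^k\ge e^{r/4},\qquad\gamma_i^k\le e^{-r/4}.$$

Also $|\bar x_2^k|\ge z$. Recursion (2) holds for any policy. It gives, uniformly as $B\to\infty$,

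$$|x_i^{k+1}|=(1-c_0-\ell_i+o(1))\,r,\qquad|x_2^{k+1}|=(a_{2i}+o(1))\,r,\qquad|x_j^{k+1}|\ge\big(ae^{r/4}-O(1)\big)z.$$

For large $B$, therefore, $|x_i^{k+1}|\le r$, $r/C\le|x_2^{k+1}|\le r$ and $|x_j^{k+1}|\ge Br$. This yields (18) at $k+1$, with the leaves exchanged. It also shows that $\|\mathbf X^{k+1}\|_\infty\ge B\|\mathbf X^k\|_\infty$. ∎
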